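# A Direct Convergence Proof for the Krob–Scholl Capacity Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krob and Scholl gave an algorithm for the Shannon capacity of a compact dominated family of probability measures, and showed that it converges when the functions $f_\vartheta\log f_\lambda$ are uniformly integrable. We prove their theorem under the same assumptions by truncating the likelihood ratio. This bounds the step length from below until the algorithm stops, so that the steps can simply be counted. The proof needs no topology on the set of priors and no theory of optimal priors. It also gives a bound on the number of steps that does not depend on the starting prior.

For a finite output space, the same two inequalities prove convergence without uniform integrability, provided that the starting mixture is strictly positive.

**Keywords:** Shannon Capacity, Statistical Experiments, Kullback–Leibler Distance, Uniform Integrability, Frank–Wolfe Method

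## 1 Introduction

Consider a family $\mathcal P=(P_\vartheta)_{\vartheta\in\Theta}$ of probability measures as a channel whose input letters are the members of the family. Its capacity is the supremum of the information rates of all priors on $\mathcal P$. Following an idea of Topsøe, Krob and Scholl [2] compute it by repeatedly moving prior mass to the letter that is farthest from the current mixture in Kullback–Leibler distance. Their main result, Theorem 10 of [2], concerns compact families satisfying a uniform integrability condition. It says that the information rates increase strictly to the capacity and that every positive tolerance is reached in finitely many steps.

The increase is easy. The difficulty is that the steps might become so short that the rates stall below the capacity. In [2] this is excluded by passing to convergent subsequences of priors, letters and step lengths. That argument draws on weak compactness of the set of priors, on the existence and characterization of optimal priors, and on joint continuity of the Kullback–Leibler distance in the letter and the prior (Lemma 8 there). It is given as a sketch, with details in references [9] and [17] of that paper, which we have not seen.

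The algorithm is a relative of the Frank–Wolfe method [1] and of the vertex direction method of optimal design [5]. The closest general convergence results we know are those of Xu [6, Theorems 3.2 and 3.3]. They concern other step length rules. They also assume a uniformly continuous derivative, so that here they would still call for a continuity lemma like that of [2].

We replace the compactness and continuity argument by a direct estimate of the step length. It comes from the following observation. For $r\ge0$, $L>1$ and $0<\tau<1$,

$$
\log(1-\tau+\tau r)\le
\begin{cases}\tau L&\text{if } r\le L,\\ \log r&\text{if } r>L.\end{cases}
\tag{1}
$$

The first case is $\log(1+t)\le t$, and the second is monotonicity of the logarithm. We take $r$ to be a likelihood ratio, and uniform integrability makes the contribution of the second case small.

Several ingredients are borrowed. Proposition 1 is Topsøe's identity [3]; see also [4] for his treatment of capacity. The gain inequality (4) is implicit in [2]. Bounding the error by a computable gap and adding up the gains is customary for Frank–Wolfe methods, and truncation is a standard use of uniform integrability. Our contribution is the step length estimate, which consists of Lemma 2 and inequality (5). Beyond elementary analysis, we use only the theorems of Fubini, Lebesgue and Vitali and the nonnegativity of the Kullback–Leibler distance.

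## 2 Information Rate and Capacity

Let $\mathcal P$ be a nonempty set of probability measures on a measurable space $(X,\mathcal X)$, compact in total variation. Suppose that its members have densities $f_\vartheta$ with respect to a probability measure $\mu$. As in [2], we then speak of a *compact dominated statistical experiment*. A *prior* $\lambda$ is a Borel probability measure on $\mathcal P$. Its *mixture* $P_\lambda=\int P_\vartheta\,d\lambda$ has density $f_\lambda=\int f_\vartheta\,d\lambda$. Point masses are priors, so each $f_\vartheta$ is itself a mixture density.

Logarithms are natural, with $0\log0=0$ and $a\log 0=-\infty$ for $a>0$. For probability measures $P,Q$ with densities $f,g$ we write $K(P,Q)=\int f\log(f/g)\,d\mu\ge0$, the integrand being zero where $f=0$. The information rate and the capacity are

$$
I(\lambda)=\iint f_\vartheta\log f_\vartheta\,d\mu\,d\lambda-\int f_\lambda\log f_\lambda\,d\mu,
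\qquad C=\sup_\lambda I(\lambda).
$$

We do not need to know that the supremum is attained. The hypothesis of Theorem 10 of [2] is the following.

**(U)** The functions $f_\vartheta\log f_\lambda$, for all letters $P_\vartheta$ and all priors $\lambda$, are uniformly integrable with respect to $\mu$.

Explicitly, this means that

$$
B:=\sup_{\vartheta,\lambda}\int|f_\vartheta\log f_\lambda|\,d\mu<\infty
\qquad\text{and}\qquad
\sup_{\vartheta,\lambda}\int_A|f_\vartheta\log f_\lambda|\,d\mu\to0\ \text{ as }\mu(A)\to0.
$$

In particular, every $f_\vartheta$ vanishes almost everywhere on the zero set of every $f_\lambda$.

**Proposition 1:** *Assume (U). For all priors $\kappa$ and $\lambda$,*

$$
\int K(P_\vartheta,P_\lambda)\,d\kappa=I(\kappa)+K(P_\kappa,P_\lambda)\ \ge\ I(\kappa),
\tag{2}
$$

*with equality if $\kappa=\lambda$. Consequently*

$$
0\le I(\lambda)\le C\le\sup_\vartheta K(P_\vartheta,P_\lambda)<\infty.
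\tag{3}
$$

**Proof:** Since $B<\infty$, all the integrals are finite and Fubini's theorem applies. Both sides of the identity equal $\iint f_\vartheta\log f_\vartheta\,d\mu\,d\kappa-\int f_\kappa\log f_\lambda\,d\mu$. Taking $\kappa=\lambda$ gives $I(\lambda)\ge0$. Taking the supremum over $\kappa$ gives $C\le\sup_\vartheta K(P_\vartheta,P_\lambda)\le2B$. ∎

## 3 Convergence of the Algorithm

We begin by showing that large likelihood ratios contribute little to $K$. For $L>1$ put

$$
T(L):=\sup_{\vartheta,\lambda}\int_{\{f_\vartheta>Lf_\lambda\}}f_\vartheta\log\frac{f_\vartheta}{f_\lambda}\,d\mu .
$$

**Lemma 2:** *If (U) holds, then $T(L)\to0$ as $L\to\infty$.*

**Proof:** Fix the density $h$ of one member of $\mathcal P$, and let $A=\{f_\vartheta>Lf_\lambda\}$. On $A$ we have $\log L<\log f_\vartheta-\log f_\lambda$. Multiplying by $h$ and integrating gives $\int_Ah\,d\mu\le2B/\log L$. Since $f_\vartheta>0$ on $A$, we also have $h>0$ almost everywhere on $A$. Hence, for every $s>0$,

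$$
\mu(A)\le\mu(0<h<s)+\frac{2B}{s\log L}.
$$

The choice $s=(\log L)^{-1/2}$ shows that $\mu(A)\to0$ as $L\to\infty$, uniformly in $\vartheta$ and $\lambda$. By (U), the integrals of $|f_\vartheta\log f_\vartheta|$ and $|f_\vartheta\log f_\lambda|$ over $A$ then tend to zero uniformly as well. ∎

The following is Algorithm 9 of [2]. We apply the stopping test to the starting prior too, because an optimal starting prior cannot be improved. We also admit $\varepsilon=0$, which produces the whole sequence of information rates.

**Algorithm 3:** Fix $0<\alpha<1$, a tolerance $\varepsilon\ge0$ and a prior $\lambda_0$. For $\nu=0,1,2,\dots$ do the following.

1. Choose $P_{\vartheta_\nu}\in\mathcal P$ maximizing $K(\,\cdot\,,P_{\lambda_\nu})$. Put
$$I_\nu=I(\lambda_\nu),\qquad M_\nu=K(P_{\vartheta_\nu},P_{\lambda_\nu}),\qquad\Delta_\nu=M_\nu-I_\nu .$$
2. If $\Delta_\nu\le\varepsilon$, stop.
3. Choose $\tau_\nu\in(0,1)$ such that
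$$K\bigl(P_{\vartheta_\nu},\,(1-\tau_\nu)P_{\lambda_\nu}+\tau_\nu P_{\vartheta_\nu}\bigr)=(1-\alpha)I_\nu+\alpha M_\nu .$$
4. Update the prior to $\lambda_{\nu+1}=(1-\tau_\nu)\lambda_\nu+\tau_\nu\delta_{P_{\vartheta_\nu}}$.

By (3) we have $0\le I_\nu\le C\le M_\nu$, so the gap $\Delta_\nu$ bounds the error $C-I_\nu$.

**Theorem 4:** *Let $\mathcal P$ be a compact dominated statistical experiment satisfying (U). For every starting prior, the choices in Algorithm 3 can be made. However they are made, the following hold.*

1. *The rates $I_\nu$ are strictly increasing. For $\varepsilon=0$, either the algorithm stops with $I_\nu=C$, or both $I_\nu$ and $M_\nu$ converge to $C$.*
2. *For $\varepsilon>0$, choose $L>1$ with $T(L)\le(1-\alpha)\varepsilon/2$, as Lemma 2 permits. The algorithm stops with $C-\varepsilon\le I_\nu\le C$ after at most*
$$\frac{2LC}{\alpha(1-\alpha)\varepsilon^2}$$
*updates.*

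**Proof:** Fix $\nu$ and write $g=f_{\lambda_\nu}$.

*The choices can be made.* Suppose that densities $f_k$ of members of $\mathcal P$ converge to $f$ in $L^1(\mu)$. They all vanish almost everywhere on $\{g=0\}$, so $f_k\log f_k-f_k\log g$ converges in measure to $f\log f-f\log g$. This sequence is uniformly integrable, so its integrals converge by Vitali's theorem. Thus $K(\,\cdot\,,P_{\lambda_\nu})$ is continuous and attains its maximum on the compact set $\mathcal P$.

From now on let $f=f_{\vartheta_\nu}$, and suppose that $\Delta_\nu>0$. The density $g_\tau=(1-\tau)g+\tau f$ lies between $f$ and $g$, so $|f\log(f/g_\tau)|\le|f\log(f/g)|$. By dominated convergence, $\int f\log(f/g_\tau)\,d\mu$ is continuous in $\tau\in[0,1]$. Its values at the endpoints are $M_\nu$ and $0$, and $(1-\alpha)I_\nu+\alpha M_\nu$ lies strictly between them. Hence $\tau_\nu$ exists.

*The gain.* By (2) and the choice of $\tau_\nu$,

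$$
\begin{aligned}
I_{\nu+1}&=(1-\tau_\nu)\int K(P_\vartheta,P_{\lambda_{\nu+1}})\,d\lambda_\nu+\tau_\nu K(P_{\vartheta_\nu},P_{\lambda_{\nu+1}})\\
&\ge(1-\tau_\nu)I_\nu+\tau_\nu(I_\nu+\alpha\Delta_\nu).
\end{aligned}
$$

Therefore

$$
I_{\nu+1}-I_\nu\ge\alpha\tau_\nu\Delta_\nu>0.
\tag{4}
$$

*The step length.* The update lowers the distance from $P_{\vartheta_\nu}$ to the mixture by exactly $(1-\alpha)\Delta_\nu$. Applying (1) with $r=f/g$, we obtain for every $L>1$

$$
\begin{aligned}
(1-\alpha)\Delta_\nu&=K(P_{\vartheta_\nu},P_{\lambda_\nu})-K(P_{\vartheta_\nu},P_{\lambda_{\nu+1}})\\
&=\int f\log\Bigl(1-\tau_\nu+\tau_\nu\frac fg\Bigr)d\mu
\ \le\ \tau_\nu L+\int_{\{f>Lg\}}f\log\frac fg\,d\mu .
\end{aligned}
\tag{5}
$$

*Counting the steps.* Let $\eta>0$, and choose $L>1$ with $T(L)\le(1-\alpha)\eta/2$. At an update with $\Delta_\nu>\eta$, inequalities (5) and (4) give in turn

$$
\tau_\nu\ge\frac{(1-\alpha)\eta}{2L},\qquad I_{\nu+1}-I_\nu\ge\frac{\alpha(1-\alpha)\eta^2}{2L}.
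$$

The rates increase and stay in $[0,C]$, so there are at most $2LC/(\alpha(1-\alpha)\eta^2)$ such updates. Taking $\eta=\varepsilon$ proves the second assertion.

If $\varepsilon=0$, then either the algorithm stops with $\Delta_\nu=0$, or $\Delta_\nu\to0$ because $\eta$ was arbitrary. Together with (4) and $I_\nu\le C\le M_\nu$, this proves the first assertion. ∎

This completes the proof of Theorem 10 of [2]. Compactness was used only to provide the maximizer in step 1 of the algorithm.

Krob and Scholl add that for finite $X$ it is enough to start from a strictly positive mixture. This also follows from (4) and (5).

**Proposition 5:** *Let $X$ be finite, let $\mathcal P$ be compact, and suppose that $m:=\min_xP_{\lambda_0}(\{x\})>0$. Condition (U) is not assumed. Then the choices in Algorithm 3 can be made, the rates are strictly increasing, and the algorithm stops for every $\varepsilon>0$. For $\varepsilon=0$, the rates reach $C$ or converge to it.*

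**Proof:** Take $\mu$ to be uniform. For a fixed strictly positive density $g$, the functions $f\log f$ and $f\log g$ are bounded uniformly over all probability densities $f$. Since $\tau_\nu<1$, an update preserves strict positivity of the mixture. Hence the proofs of (2) and (3) apply with $\lambda=\lambda_\nu$, and so do the proofs that the choices can be made and that (4) and (5) hold.

Suppose that an infinite run has $\Delta_\nu>\eta>0$ for all $\nu$. By (4), $\sum\tau_\nu\le C/(\alpha\eta)<\infty$, and therefore $w:=\prod(1-\tau_\nu)>0$. Every mixture in the run gives every point mass at least $wm$. For $L=1/(wm)$ the set $\{f>Lg\}$ in (5) is thus empty, so $\tau_\nu\ge(1-\alpha)\eta/L$ for all $\nu$. This contradicts $\sum\tau_\nu<\infty$.

Hence $\inf_\nu\Delta_\nu=0$ in every infinite run, which proves termination for $\varepsilon>0$. The assertion for $\varepsilon=0$ follows because $I_\nu$ increases and $0\le C-I_\nu\le\Delta_\nu$. ∎

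## 4 Remarks on the Binomial Family

The example in [2] is the family $b_p=(p^2,\,2p(1-p),\,(1-p)^2)$. It illustrates both results.

If $p$ is restricted to $[a,1-a]$ with $0<a<1/2$, then (U) holds and every likelihood ratio $f_\vartheta/f_\lambda$ is at most $L=((1-a)/a)^2$. So $T(L)=0$, and the bound of Theorem 4 holds with this one value of $L$ for all $\varepsilon>0$.

On the full range $p\in[0,1]$, condition (U) fails, since $K(b_{1/2},b_0)=\infty$. Krob and Scholl treat such families by remarking that their continuity lemma extends to them. That remark needs a restriction on the mixtures involved, because $K$ is not jointly continuous here. Indeed, for $q=e^{-1/p}$ and $p\downarrow0$, both $b_p$ and $b_q$ tend to $b_0$, whereas

$$
K(b_p,b_q)=2p\log\frac pq+2(1-p)\log\frac{1-p}{1-q}\longrightarrow2\ne K(b_0,b_0).
$$

Their conclusion is nevertheless correct. Proposition 5 does not use joint continuity, and it gives convergence from the point mass at any $b_p$ with $0<p<1$.
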